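# Self-organization time of Kohonen's map with a large number of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many stimuli Kohonen's algorithm needs to organize a lattice of side $N$. The learning rate is constant, and the width of the neighborhood is a fixed, arbitrarily small, fraction of $N$. For Gaussian neighborhoods, $O(\log N)$ stimuli suffice to reach a configuration without folds, in every dimension and from all initial weights. In dimension one the ordering time from random weights is $(\lambda^{-1}+o(1))\log N$, and we identify $\lambda$. For step neighborhoods, repairing one random transposition takes a time at least exponential in $N$. We also show that long Gaussian chains have no disordered stationary state with distinct weights.

**Keywords** Kohonen's SOM, Ordering time, Multi-dimensional self-organization, Neighborhood function, Metastable states.

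## 1 Introduction

Kohonen's algorithm [13] is used because it organizes large networks quickly. The known self-organization theorems do not account for this, since they concern a network of fixed size. Here we let the size grow.

The neurons are the points of $I=\{0,1/N,\dots,1\}^d\subset K=[0,1]^d$. Each neuron $s$ has a weight $X^n(s)$ in $Q=[0,1]^m$, where $m\ge d$. The stimuli $v_1,v_2,\dots$ are independent with a common law $P$, which has no atoms and has support $Q$. The winner $w_n\in I$ satisfies

$$|X^{n-1}(w_n)-v_n|=\min_{s\in I}|X^{n-1}(s)-v_n|.\tag{1}$$

Ties may be broken by any non-anticipating rule. With a learning rate $\epsilon\in(0,1)$ and $H(s,w)=\epsilon h(|s-w|)$, the update is

$$X^n(s)=X^{n-1}(s)+H(s,w_n)\big(v_n-X^{n-1}(s)\big).\tag{2}$$

We consider the two usual kinds of neighborhood function.

**(G)** $h(r)=g(r^2)$, where $g\in C^2[0,d]$, $g(0)=1$, $g>0$ and $g'<0$. This includes $h(r)=e^{-r^2/2\sigma^2}$ for every $\sigma>0$.

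**(S)** $d=m=1$, $h=1$ on $[0,k/N]$ and $h=0$ elsewhere. The integer $k$ satisfies $k\ge N/R$ for a fixed integer $R$.

Constants $c,C>0$ may depend on $d,m,\epsilon,P$ and on $g$ or $R$, but never on $N$ or $X^0$. The hitting time of a set $E$ is $\tau_E$.

Earlier work falls into two groups.

1- *One dimension.* The set $F$ of strictly monotone states is absorbing. Cottrell and Fort [5] and Bouton and Pagès [4] proved $\tau_F<\infty$ almost surely in the two-neighbor setting. Erwin et al. [10] and Flanagan [11] treated decreasing neighborhood functions. For a general non-increasing one, Sadeghi [15] obtained $T$ and $\theta>0$ with

$$\inf_x\mathbf P_x(\tau_F\le T)\ge\theta.\tag{3}$$

His $T$ and $\theta$ depend on $N$ in an unknown way; see also the survey [6]. To our knowledge, the influence of network size and neighborhood shape on $\tau_F$ has been examined only through simulations and approximations [1, 7, 9, 14].

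2- *Higher dimensions.* Here organization can be lost again [12]. For a fixed network, Flanagan [11] showed that coordinatewise monotone states are reached with positive probability, and Sadeghi [17] studied convergence in distribution. The conclusion of [15] proposes to prove that an organized state is reached almost surely, and names the definition of the winner as an obstacle.

Coordinatewise monotone maps can have folds, so we use a geometric definition of organization. Let $\hat x:K\to Q$ be the piecewise affine extension of a state $x$, each lattice cell being cut into $d!$ simplices in the standard way. Put

$$F_\kappa=\{x:\ \kappa|s-t|\le|\hat x(s)-\hat x(t)|\le\kappa^{-1}|s-t|\quad\forall\,s,t\in K\}.$$

Such a state embeds the whole cube with bounded distortion. For $d=m=1$ we have $F_\kappa\subset F$.

Section 2 shows how to control the winners uniformly in $N$. Section 3 contains the main results. Under (G), a set $F_\kappa$ with $\kappa$ independent of $N$ is reached in time $O(\log N)$ (Theorem 1). In dimension one, the left side of (3) jumps from $0$ to $1$ at $T\sim\lambda^{-1}\log N$ (Theorem 2). Under (S), a fixed $\theta$ in (3) forces $T$ to be exponentially large (Theorem 3). Section 4 deals with stationary states, and section 5 with what remains open.

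The idea of contracting the network by repeated stimuli and then unfolding it comes from [10, 11]. From [15] we take the idea of allowing the worst winner and arguing by compactness. We apply it to all network sizes at once.

## 2 About the winners

Assume (G), and let $z$ be the center of $Q$. Define smooth maps $Y^n:K\to Q$ by starting from $Y^0\equiv z$ and applying (2) at every $s\in K$, with the stimuli and winners of the process $X^n$. Then

$$X^n(s)-Y^n(s)=\Pi_n(s)\big(X^0(s)-z\big)\quad(s\in I),\qquad \Pi_n(s):=\prod_{j=1}^n\big(1-H(s,w_j)\big)\le q^n,\tag{4}$$

where $q=1-\epsilon g(d)<1$. Moreover

$$DY^n=(1-H(\cdot,w_n))\,DY^{n-1}+(v_n-Y^{n-1})\otimes\nabla H(\cdot,w_n).\tag{5}$$

Hence $\|DY^n\|_\infty\le q\|DY^{n-1}\|_\infty+C$. The second derivatives obey an inequality of the same form, so $\|Y^n\|_{C^2}\le C$.

Write $\ell(y)=\inf_{s\ne t}|y(s)-y(t)|/|s-t|$. We have $|\ell(y)-\ell(\tilde y)|\le\mathrm{Lip}(y-\tilde y)$. Also $\ell(y)>0$ if $y$ is an injective $C^1$ map on $K$ with injective differential.

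We shall unfold a constant map with only $d+1$ stimuli. Denote the coordinates of a vector $s$ by $s[i]$ and the standard basis by $e_i$. Let $u_0,\dots,u_d\in[-1,1]^d$ have the form

$$u_0=-(\eta,\eta^2,\dots,\eta^d),\qquad u_j=(*,\dots,*,1,0,\dots,0)\quad(1\le j\le d),\tag{6}$$

with the $1$ in position $j$. For $l\le d$ and $s_0,\dots,s_l\in K$, put

$$\rho_j(s)=|s-s_j|^2,\qquad H_j=\epsilon g(\rho_j),\qquad \omega_j=H_j\prod_{i=j+1}^l(1-H_i),\qquad y_l=\sum_{j=0}^l\omega_ju_j.$$

Thus $y_l$ is what (2) makes of the zero map when the stimuli are $u_0,\dots,u_l$ and the winners are $s_0,\dots,s_l$. The functions $\omega_j$ always refer to the current value of $l$.

**Lemma 1.** *If $\eta>0$ is small enough, depending only on $d,\epsilon,g$, the following holds. Let $1\le l\le d$, and let $s,t\in K$ satisfy*

$$y_l(s)[i]=y_l(t)[i]\quad(1\le i\le l),\qquad\omega_0(s)\le\omega_0(t).\tag{7}$$

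*Then the numbers $\Delta_j=\rho_j(s)-\rho_j(t)$ either all vanish or satisfy*

$$\Delta_0>\Delta_1>\dots>\Delta_l>0.\tag{8}$$

*The same alternative holds for $\Delta_j=\partial_\xi\rho_j(t)$ if $\partial_\xi y_l(t)[i]=0$ for $i\le l$ and $\partial_\xi\omega_0(t)\le0$.*

**Proof.** Write $(\eta,\dots,\eta^l,0,\dots,0)=\sum_{j=1}^l\beta_ju_j$ and $\beta_0=1$. This system is triangular, so $\beta_j=\eta^j(1+O(\eta))$ uniformly in the starred entries.

The first $l$ coordinates of $y_l$ are those of $\sum_{j=1}^l(\omega_j-\beta_j\omega_0)u_j$. Therefore (7) gives $\omega_j(t)-\omega_j(s)=\alpha\beta_j$ for $0\le j\le l$, with one number $\alpha\ge0$.

Now $\omega_j=H_jp_j$, where
$$p_j=\prod_{i>j}(1-H_i)=1-\sum_{i>j}\omega_i\in[(1-\epsilon)^d,1].$$
It follows that
$$p_j(t)\big(H_j(t)-H_j(s)\big)=\alpha\Big(\beta_j+H_j(s)\sum_{i>j}\beta_i\Big).$$
Since $-g'$ lies between two positive constants, $c\alpha\eta^j\le\Delta_j\le C\alpha\eta^j$ with $c,C$ independent of small $\eta$. Take $\eta<c/C$. For the last assertion, replace differences by derivatives. □

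We fix such an $\eta$.

DEFINITION. A sequence $(s_0,\dots,s_l)$ is *regular* if, after a symmetry of the cube,

$$s_0\in[\tfrac12,1]^d,\qquad s_j=e_1+\dots+e_{j-1}\quad(1\le j\le l),\tag{9}$$

so that in particular $s_1=0$. If $l<d$, a *successor* is a vertex $t$ which is farthest from $s_0$ among those for which $(s_0,\dots,s_l,t)$ is regular.

Every single point $s_0$ is regular, and its successors are the points of $K$ farthest from it. The regular sequences of a given length form a compact set. So do the pairs formed by such a sequence and a successor.

**Lemma 2.** *Let $(s_0,\dots,s_l)$ be regular.*

*(a) If $l<d$, $t$ is a successor and $s\in K$ satisfies (7), then $(s_0,\dots,s_l,s)$ is regular.*

*(b) If $l=d$, then $\ell(y_d)>0$.*

**Proof.** We may assume (9). With $\xi=s-t$ and $\bar s=(s+t)/2$ we have $\Delta_j=2\xi\cdot(\bar s-s_j)$. For $l\ge1$ this gives

$$\Delta_0-\Delta_1=-2\xi\cdot s_0,\qquad\Delta_j-\Delta_{j+1}=2\xi[j]\quad(1\le j<l).\tag{10}$$

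(a) For $l=0$, (7) says that $s$ is a farthest point from $s_0$. Let $l\ge1$. Then $t=s_l+e_i$, where $i\ge l$ and $s_0[i]=\min_{j\ge l}s_0[j]$.

First we exclude (8). If $l\ge2$, it would give $s[1]>t[1]=1$. If $l=1$, it would give both $|s|>1$ and $s\cdot s_0<s_0[i]$, whereas $s\cdot s_0\ge s_0[i]\,|s|$.

So all $\Delta_j$ vanish, which means
$$s[j]=1\ \ (j<l),\qquad\sum_{j\ge l}s[j]^2=1,\qquad\sum_{j\ge l}s_0[j]s[j]=s_0[i].$$
The last equality implies $\sum_{j\ge l}s[j]\le1$. Together with the second, this forces $s=s_l+e_{i'}$ for some $i'\ge l$.

(b) Suppose $y_d(s)=y_d(t)$. Exchanging the points if necessary, we have (7). If (8) holds, then $\xi[j]>0$ for $j<d$, and
$$0<\tfrac12\Delta_d=\sum_{j<d}\xi[j](\bar s[j]-1)+\xi[d]\,\bar s[d]$$
gives $\xi[d]>0$. But then $\Delta_0<\Delta_1$ by (10), a contradiction.

Hence all $\Delta_j$ vanish, and (10) yields $\xi=0$. The same argument, with $\bar s=t$ and a suitable sign of $\xi$, applies to a vector $\xi\in\ker Dy_d(t)$. □

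Next we make the actual winners follow a nearly regular sequence, by giving the coordinates of the stimuli very different scales.

**Lemma 3.** *Assume (G). There are $T_0\in\mathbb N$ and $\theta,\kappa>0$ such that, for all $N$, $X^0$ and $n$, the event $\ell(Y^{n+T_0})\ge2\kappa$ has conditional probability at least $\theta$ given the past up to time $n$.*

**Proof.** Let $a>0$ be small; the constants $C$ below do not depend on it. Put $\delta=a^{2d+1}$ and
$$A(u)=z+(a\,u[1],a^2u[2],\dots,a^du[d],0,\dots,0).$$

First require the stimuli to lie within $\delta$ of $z$. After $j\ge1$ such steps $\|Y-z\|_\infty\le\delta+Cq^j$, and (5) gives $\|DY\|_\infty\le C(\delta+jq^j)$. Thus, after a number $T_1$ of steps depending on $a$ but not on $N$,
$$\|Y-z\|_{C^1}\le C\delta,\qquad\max_I|X-Y|\le\delta.$$

Then require the next $d+1$ stimuli to lie within $\delta$ of $A(u_0),\dots,A(u_d)$, and call their winners $s_0,\dots,s_d$. Here $u_0$ is given by (6), and the other vectors are chosen adaptively. Having seen $(s_0,\dots,s_l)$, take a nearest regular sequence and a successor $t_l$ of it, and set
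$$u_{l+1}=\big(y_l(t_l)[1],\dots,y_l(t_l)[l],1,0,\dots,0\big).$$
The map $y_l$ is formed with the actual winners. After the step with winner $s_l$,

$$\|Y-A\circ y_l\|_{C^1}\le C\delta,\qquad\max_I|X-A\circ y_l|\le C\delta.\tag{11}$$

For $l<d$, the squared distance $|A(y_l(s))-A(u_{l+1})|^2$ equals
$$\sum_{i\le l}a^{2i}\big(y_l(s)[i]-y_l(t_l)[i]\big)^2+a^{2l+2}\big(1+\eta^{l+1}\omega_0(s)\big)^2+O(a^{2l+4}).$$
The vertex $t_l$ is a neuron. By (1) and (11), the value of this expression at $s_{l+1}$ exceeds its value at $t_l$ by at most $C\delta\le Ca^{2l+3}$. Consequently

$$\big|y_l(s_{l+1})[i]-y_l(t_l)[i]\big|\le Ca\quad(i\le l),\qquad\omega_0(s_{l+1})\le\omega_0(t_l)+Ca.\tag{12}$$

We claim that there is $\kappa_0>0$ such that $\ell(y_d)\ge\kappa_0$ for all small $a$, all $N$ and all outcomes of this procedure. Otherwise there is a sequence of outcomes with $a\to0$ and $\ell(y_d)\to0$. Along a subsequence all $s_l,t_l,u_l$ converge, and so the maps $y_l$ converge in $C^1$.

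If the limit of $(s_0,\dots,s_l)$ is regular, the limit of $t_l$ is a successor of it, and (12) turns into (7). By Lemma 2(a) and induction, the limit of $(s_0,\dots,s_d)$ is regular. Lemma 2(b) now contradicts $\ell(y_d)\to0$.

By (11), the final map satisfies $\ell(Y)\ge a^d\kappa_0-Ca^{2d+1}$. Fix $a$ so small that this number is positive, and call it $2\kappa$. Each of the $T_0=T_1+d+1$ stimuli had to fall in a ball of radius $\delta$ whose center lies in $Q$ and is determined by the past. Since $P$ has full support, the probabilities of these balls are bounded below. □

The rest of this section concerns $d=m=1$. Let $y$ be ascending, and let $\Phi_vy$ be its update by a stimulus $v$ with winner $w$. If $w\le s<t$, then $v<y(t)$ and
$$\Phi_vy(t)-\Phi_vy(s)=(1-H(s,w))(y(t)-y(s))+(H(s,w)-H(t,w))(y(t)-v)>0.$$
The case $s<t\le w$ is symmetric. This is the classical proof that $F$ is absorbing.

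We use two Markov chains of ascending states. Under (S) we take the algorithm itself, with ties broken to the left. Under (G) we take the *continuous chain*. Its states are the continuous strictly increasing maps $y:[0,1]\to[0,1]$, and its winner is the minimizer of $|y-v|$ over all of $[0,1]$. In both cases the winner is denoted by $w(y,v)$.

The next proof combines a pathwise form of the cooperativity used in [2, 16] with the splitting argument of Dubins and Freedman [8]; see also [3].

**Lemma 4.** *For either chain, all ascending $y,\tilde y$ and all $t$,*
$$|\mathbf P_y(w_n\le t)-\mathbf P_{\tilde y}(w_n\le t)|\le Ce^{-cn}.$$

**Proof.** *Monotonicity.* Let $y\le\tilde y$ pointwise, and let $w,\tilde w$ be the two winners for a stimulus $v$. Then $\tilde w\le w$. If $v\ge\tilde y(s)$, we have $s\le\tilde w\le w$, and so
$$v-\Phi_vy(s)=(1-H(s,w))(v-y(s))\ge(1-H(s,\tilde w))(v-\tilde y(s))=v-\Phi_v\tilde y(s).$$
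The case $v\le y(s)$ is symmetric. In the remaining case $v$ lies between the two updated values. Thus $\Phi_vy\le\Phi_v\tilde y$.

*Splitting.* We find $L$ and $p>0$, independent of $N$, such that from any state all weights are at most $1/2$ after $L$ steps with probability at least $p$. Under (G), use $L$ stimuli in $[0,1/4]$, where $q^L\le1/4$.

Under (S), let $\delta=1/(8R)$ and $(1-\epsilon)^{L_1}<\delta$. Use $2R$ rounds, round $r$ consisting of $L_1$ increasing stimuli in $((2r-2)\delta,(2r-1)\delta)$. This event has a positive probability independent of $N$.

We show by induction that after round $r$ the first $rk$ neurons (all of them, if there are fewer) have weights below $2r\delta$. During round $r$ the first $(r-1)k$ weights stay below the current stimulus. So whenever one of the first $rk$ neurons has its weight above the stimulus, it is at most $k$ places from the winner and is moved. Its excess over $(2r-1)\delta$ therefore shrinks by at least the factor $1-\epsilon$ at every step. This proves the induction step. Finally $2Rk\ge N+1$ and $4R\delta=1/2$.

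The reflected construction makes all weights at least $1/2$. Decreasing $p$, we may use the same $L$ and $p$ for it.

*Contraction.* Let $f$ be a bounded measurable increasing function of the state, and $f^*=\sup\{f(y):y\le1/2\}$. Its expectation after $L$ steps is again an increasing function of the initial state. It lies between $pf^*+(1-p)\inf f$ and $pf^*+(1-p)\sup f$. So the oscillation contracts by $1-p$ every $L$ steps. Apply this to $f(y)=P\{v:w(y,v)\le t\}$. □

By Lemma 4 and the Markov property, the distribution functions of $w_n$ in the continuous chain converge uniformly, at rate $Ce^{-cn}$. The limiting law $\nu$ does not depend on the initial state. Define

$$\Lambda(s)=-\int\log\big(1-H(s,w)\big)\,\nu(dw),\qquad\lambda=\min_{0\le s\le1}\Lambda(s)>0.\tag{13}$$

Thus $\lambda$ is the rate at which the slowest neuron of an ordered network forgets its initial weight.

## 3 Self-organization time

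**Theorem 1.** *Assume (G), with any $m\ge d\ge1$. There are $\kappa,\theta,C>0$ and $T_0\in\mathbb N$ such that, for all large $N$, all initial states $x$ and all $j\in\mathbb N$,*
$$\mathbf P_x\big(\tau_{F_\kappa}>C\log N+jT_0\big)\le(1-\theta)^j.$$
*In particular $F_\kappa$ is reached with probability one, and $\sup_x\mathbf E_x\tau_{F_\kappa}=O(\log N)$.*

**Proof.** On each simplex, a partial derivative of $\hat X^n$ is $N$ times the difference of $X^n$ along a lattice edge. By (4) and the $C^2$ bound on $Y^n$,
$$\mathrm{Lip}(\hat X^n-Y^n)\le CNq^n+C/N.$$
Take $\kappa$ from Lemma 3, and decrease it so that $\mathrm{Lip}(Y^n)+\kappa\le1/\kappa$ always holds. For large $N$ and $n\ge2\log N/|\log q|$, the right side above is at most $\kappa$. At such times $\ell(Y^n)\ge2\kappa$ implies $X^n\in F_\kappa$. Apply Lemma 3 to $j$ consecutive blocks of length $T_0$. □

**Remark 1.** The order $\log N$ is optimal. If two adjacent neurons start at $z$ and $0$, then by (4) their weights at time $n$ are at least $\frac12(1-\epsilon)^n-C/N$ apart. So $\tau_{F_\kappa}\ge c\log N$ for large $N$. Note also that Theorem 1 needs only an interior point of the support of $P$, which can serve as $z$.

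**Theorem 2.** *Assume (G) and $d=m=1$, and let $\lambda$ be given by (13). Then*
$$\lim_{N\to\infty}\ \inf_x\mathbf P_x(\tau_F\le\gamma\log N)=\begin{cases}1&\text{if }\gamma>1/\lambda,\\0&\text{if }0<\gamma<1/\lambda.\end{cases}$$
*If the initial weights are independent and uniform on $[0,1]$, then $\tau_F/\log N\to1/\lambda$ in probability and in mean.*

**Proof.** Fix $\gamma>0$, and put $M=\lfloor\gamma\log N\rfloor$ and $b=\lceil(\log N)^{1/3}\rceil$. Call an event *likely* if its probability tends to one uniformly in the initial state.

*Step 1: the smooth part becomes monotone and stays so.* By Lemma 3 it is likely that $\ell(Y^n)\ge2\kappa$ for some $n\in[b^2,2b^2]$. Let $n_0$ be the first such time, and condition on the past up to it. After reflecting the lattice if necessary, $Y^{n_0}$ is increasing.

Let $\mu_n=\min(Y^n)'$. By (4), for $n\ge b^2$ the winner $w_{n+1}$ minimizes $|Y^n-v_{n+1}|$ over $[0,1]$ up to an error
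$$\zeta=C(q^{b^2}+1/N)\le e^{-cb^2}.$$
Suppose $\mu_n>0$, and put $\bar w=w(Y^n,v_{n+1})$. For every $s$,

$$|Y^n(s)-v_{n+1}|\ge|Y^n(\bar w)-v_{n+1}|+\mu_n|s-\bar w|.\tag{14}$$

Hence $|w_{n+1}-\bar w|\le\zeta/\mu_n$. The function $\partial_sH(s,w)=2\epsilon|g'((s-w)^2)|(w-s)$ is Lipschitz in $w$, so (5) gives

$$(Y^{n+1})'(s)\ge(1-\epsilon)(Y^n)'(s)+c(\bar w-s)\big(v_{n+1}-Y^n(s)\big)-C\zeta/\mu_n.\tag{15}$$

The middle term is non-negative. So for large $N$ we have $\mu_{n+1}\ge\frac12(1-\epsilon)\mu_n$ as long as $\mu_n\ge\zeta^{1/3}$.

Take $L$ with $q^L\le0.05$, and consider the following pattern: $L$ stimuli in $[0.45,0.55]$, then one in $[0.9,1]$, then one in $[0,0.1]$. The first $L$ stimuli bring all values of $Y$ into $[0.4,0.6]$. For the last two, $\bar w$ equals $1$ and $0$, and the middle term of (15) is at least $c(1-s)$ and $cs$, respectively. So if $\mu_n\ge\zeta^{1/3}$ during the pattern, the minimal slope at its end is at least a constant $c_0>0$.

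It is likely that every block of $b$ consecutive steps in $(n_0,M]$ contains the pattern, because the failure probability is at most $Me^{-cb}$. On this event each time in $[n_0,M]$ comes at most $b$ steps after $n_0$ or after the end of a pattern. Since $e^{-Cb}\gg\zeta^{1/3}$, induction on $n$ gives

$$\mu_n\ge e^{-Cb}=N^{-o(1)}\qquad(n_0\le n\le M).\tag{16}$$

*Step 2: the initial weights decay at rate $\lambda$.* Fix $J\in\mathbb N$. For $n\ge n_0$, start the continuous chain from $Y^n$ (from the identity if $Y^n$ is not strictly increasing). Drive it by $v_{n+1},\dots,v_{n+J}$, and let $W_n$ be its last winner.

Assume (16) and $n\le M-J$. Let $D_j$ be the uniform distance between the state of this chain after $j$ steps and $Y^{n+j}$, so that $D_0=0$. By (14), the next winners of the two processes differ by at most $(2D_j+\zeta)e^{Cb}$. Hence
$$D_{j+1}\le D_j+C(2D_j+\zeta)e^{Cb}.$$
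It follows that $|W_n-w_{n+J}|\le\zeta e^{CJb}$, which tends to zero.

Fix $s$ and put $\varphi(w)=-\log(1-H(s,w))$. By Lemma 4 and integration by parts, the conditional mean of $\varphi(W_n)$ given the past up to time $n$ is $\Lambda(s)+O(e^{-cJ})$. The deviations from these conditional means are bounded, and they are orthogonal when their indices differ by at least $J$. Their average over $n_0\le n\le M-J$ therefore tends to zero in $L^2$. Since $n_0=o(M)$,
$$-\frac1M\log\Pi_M(s)=\Lambda(s)+O(e^{-cJ})+o(1)$$
in probability. Here $J$ is arbitrary. Both $\Lambda$ and the left side are $C$-Lipschitz in $s$, so the convergence is uniform in $s$. Thus

$$\max_s\Pi_M(s)=N^{-\gamma\lambda+o(1)}\tag{17}$$

in probability, uniformly in the initial state.

*Step 3: conclusion.* If $\gamma\lambda>1$, then by (4), (16) and (17) it is likely that all adjacent pairs satisfy
$$X^M(s+1/N)-X^M(s)\ge\mu_M/N-\max\Pi_M>0.$$
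So $\tau_F\le M$.

Let $\gamma\lambda<1$, and let the initial weights be independent and uniform. With probability tending to one, every subinterval of $[0,1]$ of length $N^{-1/2}$ contains three consecutive neurons whose initial weights are below $1/2$, above $3/4$ and below $1/2$. This follows from a union bound, since disjoint triples succeed independently with probability $1/16$.

As $\log\Pi_M$ is $CM$-Lipschitz, there is such a subinterval on which $\Pi_M\ge\frac12\max\Pi_M$. By (4), at time $M$ the middle weight of the triple there exceeds the other two by at least $\frac18\max\Pi_M-C/N$. By (17) this is positive with probability tending to one. Then $X^M\notin F$, and $\tau_F>M$ because $F$ is absorbing.

This proves both limits and the convergence in probability. Theorem 1 supplies uniform integrability. □

**Remark 2.** The set $F$ is absorbing for all non-increasing neighborhood functions and all learning rates in $(0,1)$. So after $\gamma\log N$ steps with $\gamma>1/\lambda$, the width and the rate may be reduced in any manner, as is done in practice. The network then remains ordered for ever with probability tending to one.

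With a step neighborhood, an inverted pair can be repaired only when the boundary of a winner's neighborhood separates it. We show that very few neurons win, even over long periods.

**Theorem 3.** *Assume (S) and $N\ge2$. Take any ascending state, and exchange the weights of a uniformly chosen pair of adjacent neurons. Starting from the resulting state,*
$$\mathbf P(\tau_F\le T)\le\frac{C\log T}{N}\qquad\text{for all }T\ge2.$$
*Consequently (3), with $T\ge2$, can hold only if $T\ge e^{\theta N/C}$.*

**Proof.** Label the neurons $0,\dots,N$. Let $S_j$ be the set of neurons within distance $j$ of $k\mathbb Z\cup(N+k\mathbb Z)$. Since $k\ge N/R$, for $j\ge1$ we have $|S_j|\le Cj$, and the complement of $S_j$ is a union of at most $C$ intervals.

Start first from an ascending state whose range has length at most $\delta$. A win of $w$ can enlarge only two gaps between adjacent weights, those of the pairs $(w-k-1,w-k)$ and $(w+k,w+k+1)$. So if the first $j-1$ winners lie in $S_{j-1}$, every gap larger than $\delta$ has both its neurons in $S_j$.

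A neuron outside $S_j$ is not an end of the chain, and at step $j$ it can then win only on an interval of length at most $\delta$. Since $P$ has no atoms, $\mathbf P(w_J\notin S_J)\to0$ as $\delta\to0$, for fixed $N$ and $J$.

Compare an arbitrary ascending state with these states, using Lemma 4 on each interval of the complement of $S_J$. With the Markov property at time $n-J$, we obtain
$$\mathbf P_x(w_n\notin S_J)\le Ce^{-cJ}\qquad\text{for all ascending $x$ and all }n\ge J.$$
The expected number of distinct winners up to time $T$ is therefore at most $J+|S_J|+CTe^{-cJ}$. For $J=\lceil c^{-1}\log T\rceil$ this is at most $C\log T$.

Now exchange the weights of $i$ and $i+1$, and drive both processes by the same stimuli. Almost surely no ties occur. As long as the winners of the ascending process avoid
$$\{i-k,\ i,\ i+1,\ i+k+1\},$$
the two processes have the same winners, and $i$ and $i+1$ are either both moved or both left alone. The second process then equals the first with these two weights exchanged, and it is not in $F$. Each winner lies in the displayed set for at most four of the $N$ values of $i$. Averaging over $i$ completes the proof. □

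**Remark 3.** If $2k\le N$ and $P$ has a density, then $\tau_F<\infty$ almost surely by [15]. Theorem 3 shows that this guarantee can require exponentially many steps, even for uniform stimuli and $k=\lfloor N/2\rfloor$.

## 4 Stationary states

Let $d=m=1$, and regard $h$ as an even function. A state $x$ with distinct weights is *stationary* if its mean update vanishes:

$$\int h\big(s-w(v)\big)\big(v-x(s)\big)\,P(dv)=0\qquad\forall\,s\in I.\tag{18}$$

Here $w(v)$ is the winner for $v$. Slow ordering is commonly attributed to disordered stationary states. Erwin et al. [9] excluded such metastable states for very wide Gaussians and asserted that they are present for narrower ones. At any fixed relative width, this turns out to be a finite-size effect.

**Theorem 4.** *Assume (G), $d=m=1$ and $(\log h)''<0$ on $[-1,1]$, as holds for every Gaussian. For all large $N$, every stationary state with distinct weights belongs to $F$.*

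**Proof.** Suppose there are disordered stationary states $x_N$ for arbitrarily large $N$. Equation (18) defines $x_N(s)$ for all $s\in[0,1]$, with $\|x_N\|_{C^2}\le C$. Let $s_N^-$ and $s_N^+$ be the neurons of least and greatest weight. By reflection we may assume $s_N^-<s_N^+$.

Along a subsequence $x_N\to x$ in $C^1$, $s_N^\pm\to s^\pm$, and the law of $(w(v),v)$ converges to a law $\pi$. The extreme values $x^\pm=x(s^\pm)$ of $x$ lie in $(0,1)$, and

$$\int h(s-w)\big(v-x(s)\big)\,d\pi=0\qquad\forall\,s\in[0,1].\tag{19}$$

On the support of $\pi$ we have $w=s^+$ if $v>x^+$, $w=s^-$ if $v<x^-$, and $v=x(w)$ otherwise. We show that $x_N'>0$ for large $N$, which is a contradiction.

*Case 1, $x^-<x^+$.* Let $s$ minimize $x$ on $[s^+,1]$, and suppose $x(s)<x^+$. By (19), the function
$$\psi=h(s-w)(v-x(s))-h(s-s^+)\,h(s^+-w)(v-x^+)$$
has integral zero. If $w>s^+$, then $v=x(w)\in[x(s),x^+]$ and $\psi\ge0$. If $w\le s^+$, write
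$$\psi=h(s-w)(x^+-x(s))+\big[h(s-s^+)h(s^+-w)-h(s-w)\big](x^+-v).$$
The bracket vanishes for $w=s^+$. For $w<s^+$ it is non-negative by log-concavity, and $v\le x^+$. So $\psi>0$ on $\{w\le s^+\}$, a set of positive measure. This is impossible. Hence $x\equiv x^+$ on $[s^+,1]$, and likewise $x\equiv x^-$ on $[0,s^-]$.

Next suppose that the maximum of $x(s)-x(t)$ over $s\le t$ is positive, and take a maximizing pair. Then $s^-<s<t<s^+$. If $w\le(s+t)/2$, we have $v\le x(w)\le x(s)$ and $h(s-w)\ge h(t-w)$. If $w>(s+t)/2$, we have $v\ge x(w)\ge x(t)$ and $h(s-w)\le h(t-w)$. In both cases
$$h(s-w)(v-x(s))<h(t-w)(v-x(t)),$$
contradicting (19). So $x$ is non-decreasing.

Differentiating (19) gives
$$x'(s)\int h(s-w)\,d\pi=\int h'(s-w)(v-x(s))\,d\pi.$$
For $s\in[s^-,s^+]$ the last integrand is non-negative, and it is positive on at least one of the sets $\{v>x^+\}$ and $\{v<x^-\}$. Thus $x'>0$ on the closed interval $[s^-,s^+]$. This forces $s^-=0$ and $s^+=1$. By $C^1$ convergence, $x_N'>0$ for large $N$.

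*Case 2, $x$ is constant.* Let $\chi=h'/h$ and $r_N=s_N^+-s_N^->0$. From (18) and its derivative,
$$x_N'(s)\int h(s-w)\,dP=\int\big[\chi(s-w)-\chi(s-s_N^-)\big]h(s-w)(v-x_N(s))\,dP.$$
Stimuli below the least weight contribute zero. Since $-C\le\chi'\le-c$, those above the greatest weight contribute between $cr_N$ and $Cr_N$ for large $N$. The remaining stimuli have probability $o(1)$ and satisfy $|v-x_N(s)|\le\|x_N'\|_\infty$. Therefore
$$cr_N-o(\|x_N'\|_\infty)\le x_N'(s)\le Cr_N+o(\|x_N'\|_\infty)$$
uniformly in $s$. This gives first $\|x_N'\|_\infty\le Cr_N$, and then $x_N'>0$. □

## 5 Conclusion

For neighborhoods of proportional width, the shape of the neighborhood function decides the worst-case ordering time. It is logarithmic in the network size for a Gaussian and at least exponential for a step. The logarithmic bound holds in every dimension and for every tie-breaking rule. For large lattices under (G), it gives the weak self-organization property proposed in [15], with a time of optimal order.

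Three questions remain. Firstly, the constants of Lemma 3 come from compactness, and the relative width is fixed while $N$ grows. The ordering time with a bounded number of neighbors is not settled here. Secondly, for $d\ge2$ the embedding we construct is small and may be left again, and we do not show that the network spends most of its time in organized states. Thirdly, Theorems 1–3 concern a constant learning rate. Theorem 4 removes one obstacle to almost sure ordering with vanishing rates, but it does not exclude disordered cycles of the mean differential equation.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $d,\ m$ | Dimensions of the lattice and of the data space |
| $F$ | Strictly monotone states |
| $F_\kappa$ | States which embed the cube with distortion bounded in terms of $\kappa$ |
| $h,\ H$ | Neighborhood function, and its product with the learning rate $\epsilon$ |
| $I,\ K$ | Lattice of mesh $1/N$, and the cube containing it |
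| $\ell(y)$ | Lower Lipschitz constant of $y$ |
| $P,\ Q$ | Stimuli distribution and data space |
| $w_n$ | Winner at step $n$ |
| $X^n,\ Y^n$ | Weights at time $n$, and their smooth part |
| $\lambda$ | Slowest forgetting rate, see (13) |
| $\Pi_n$ | Coefficient of the initial weights at time $n$ |
| $\tau_E$ | Hitting time of $E$ |

## References

[1] Aoki, T., & Aoyagi, T. (2007). Self-organizing maps with asymmetric neighborhood function. *Neural Computation*, **19**, 2515–2535.

[2] Benaïm, M., Fort, J.C., & Pagès, G. (1998). Convergence of the one-dimensional Kohonen algorithm. *Advances in Applied Probability*, **30**, 850–869.

[3] Bhattacharya, R.N., & Lee, O. (1988). Asymptotics of a class of Markov processes which are not in general irreducible. *Annals of Probability*, **16**, 1333–1347.

[4] Bouton, C., & Pagès, G. (1993). Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. *Stochastic Processes and their Applications*, **47**, 249–274.

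[5] Cottrell, M., & Fort, J.C. (1987). Étude d'un processus d'auto-organisation. *Annales de l'Institut Henri Poincaré*, **23**, 1–20.

[6] Cottrell, M., Fort, J.C., & Pagès, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing*, **21**, 119–138. arXiv:0704.1696.

[7] Der, R., Herrmann, M., & Villmann, T. (1997). Time behavior of topological ordering in self-organizing feature mapping. *Biological Cybernetics*, **77**, 419–427.

[8] Dubins, L.E., & Freedman, D.A. (1966). Invariant probabilities for certain Markov processes. *Annals of Mathematical Statistics*, **37**, 837–848.

[9] Erwin, E., Obermayer, K., & Schulten, K. (1992). Self-organizing maps: stationary states, metastability and convergence rate. *Biological Cybernetics*, **67**, 35–45.

[10] Erwin, E., Obermayer, K., & Schulten, K. (1992). Self-organizing maps: ordering, convergence properties and energy functions. *Biological Cybernetics*, **67**, 47–55.

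[11] Flanagan, J.A. (1996). Self-organisation in Kohonen's SOM. *Neural Networks*, **9**, 1185–1197.

[12] Fort, J.C., & Pagès, G. (1996). About the Kohonen algorithm: strong or weak self-organization? *Neural Networks*, **9**, 773–785.

[13] Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, **43**, 59–69.

[14] Lo, Z.P., & Bavarian, B. (1991). On the rate of convergence in topology preserving neural networks. *Biological Cybernetics*, **65**, 55–63.

[15] Sadeghi, A.A. (1998). Self-organization property of Kohonen's map with general type of stimuli distribution. *Neural Networks*, **11**, 1637–1643.

[16] Sadeghi, A.A. (1998). Asymptotic behaviour of self-organizing maps with non-uniform stimuli distribution. *Annals of Applied Probability*, **8**, 281–299.

[17] Sadeghi, A.A. (2001). Convergence in distribution of the multi-dimensional Kohonen algorithm. *Journal of Applied Probability*, **38**, 136–151.
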